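# Distributed Momentum Based Optimization with Different Constraint Sets in Nearly Linear Time over Directed Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how many communication rounds $N$ agents need to minimize the average of their Lipschitz convex objectives over the intersection of their compact convex sets in $\mathbb R^n$. The network is directed and time-varying, and only its unions over $T$ consecutive rounds are strongly connected. Agents know $T$ and a bound $U\ge N$, but have no weights, identifiers or out-degree information. The feasible set must be non-empty, but may have empty interior. Let $H=1/\varepsilon+1/\delta$, where $\varepsilon$ and $\delta$ are the relative tolerances on the objective and on every local constraint. We propose a randomized momentum algorithm that succeeds with probability $9/10$ in $\widetilde{\mathcal O}(UT(H+H^2/n))$ rounds, with messages of $\widetilde{\mathcal O}(n)$ bits. For $n\ge H$ and $U=\mathcal O(N)$ this is $\widetilde{\mathcal O}(NTH)$. We also show that, for small tolerances and in sufficiently high dimension, every algorithm with a bounded number of subgradient and projection calls needs $\Omega(NTH)$ rounds, even with unlimited messages on an undirected path. In that regime the worst-case round complexity is therefore determined up to logarithmic factors.**

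***Index Terms*— Distributed optimization, directed time-varying networks, momentum, network coding, complexity lower bounds.**

## I. Introduction

Projected subgradient methods are the standard tool for multi-agent problems in which each agent has a private objective and a private constraint set [1]–[3]. They tolerate non-smooth objectives and changing links, but they are slow on large networks. Zhou, Ma, Zou and Margellos [4] added a heavy-ball term to such a method and observed faster convergence, especially on sparse graphs. Their guarantee is an $\mathcal O(\ln k/\sqrt k)$ rate, with constants exponential in $N$ and $T$. It requires doubly stochastic weights and an interior feasible point, and they leave directed networks and general weights as future work. This raises the question of how fast momentum can make this class of problems, and which of these assumptions are needed.

On fixed undirected graphs, $\mathcal O(1/\varepsilon)$ rounds suffice [5], [6], and the dependence on $N$ can be made linear [7]. On time-varying graphs and without local constraints, Kovalev et al. [8] obtain $\mathcal O(\chi/\varepsilon)$ rounds, where $\chi$ is the condition number of the gossip matrices. This is optimal in terms of $\chi$. However, their lower bound uses graphs with $\chi=\Theta(N)$, whereas $\chi$ is of order $N^2$ on a path. Faster rates are available when the network varies slowly [9].

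For directed time-varying graphs the gap is much larger. Subgradient-push [10] needs out-degrees and has worst-case constants $N^{\mathcal O(NT)}$. Its constrained counterpart [11] also assumes strong convexity. Reference [12] dispenses with out-degrees for smooth unconstrained objectives. Table I summarizes the closest results.

TABLE I: Round bounds for non-smooth convex problems.

| | Network | Required by agents | Different constraint sets | Rounds |
|---|---|---|---|---|
| [5] | fixed, undirected | gossip matrix | × | $\mathcal O(\sqrt\chi/\varepsilon)$ |
| [8] | time-varying | gossip matrices | × | $\mathcal O(\chi/\varepsilon)$ |
| [3], [4] | time-varying | doubly stochastic weights | ✓, with interior point | $\widetilde{\mathcal O}(1/\varepsilon^2)$, constants exponential in $NT$ |
| [10] | time-varying, directed | out-degrees | × | $N^{\mathcal O(NT)}\widetilde{\mathcal O}(1/\varepsilon^2)$ |
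| This work (randomized) | time-varying, directed | $T$ and $U\ge N$ | ✓ | $\widetilde{\mathcal O}(UT(H+H^2/n))$ |

The contributions of this paper are the following.

1) We give a randomized algorithm whose number of rounds is nearly linear in the bound $U$ on the network size, over every directed network with strongly connected $T$-round unions. Messages have the size of one quantized decision vector. No weights or constraint qualification are used.
2) We prove a lower bound that matches it up to logarithmic factors in high dimension, when $U=\mathcal O(N)$. It applies to randomized algorithms with arbitrary messages and a bounded number of oracle calls. Hence directed and unpredictable links cost at most logarithmic factors in the worst case, compared with a known undirected path that is active once every $T$ rounds.
3) If the feasible set contains a ball of relative radius $\rho$, as in [4], we show that the worst-case number of rounds for accuracy $\varepsilon$ is $NT/(\rho\varepsilon)$ up to logarithmic factors, in the same regime.

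Section II states the problem and recalls the momentum method. Section III presents the algorithm and credits its ingredients. Section IV contains the analysis, Section V treats two examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal X}$ is the projection on $\mathcal X$, and $\mathbb F_q$ is the field with $q$ elements. The notation $\mathcal O$ hides absolute constants. The notation $\widetilde{\mathcal O}$ also hides factors polylogarithmic in $U$, $n$, $1/\varepsilon$ and $1/\delta$.

## II. Constrained Optimization

### A. Problem Set-Up

Consider $N\ge2$ agents and the following problem.

*Problem 1:*
$$\min_x\ f(x)=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad x\in\mathcal X=\bigcap_{i=1}^N\mathcal X_i .$$

*Assumption 2.1:* Let $\mathcal B\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin.

(i) Each $\mathcal X_i\subseteq\mathcal B$ is closed and convex, and $\mathcal X\ne\emptyset$. Agent $i$ can evaluate $P_{\mathcal X_i}$.

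(ii) Each $f_i$ is convex on $\mathcal B$. At any point of $\mathcal B$, agent $i$ can obtain a subgradient of norm at most $L$.

Let $f^*$ be the optimal value, and let $r(x)=\max_i\operatorname{dist}(x,\mathcal X_i)$. For $\varepsilon,\delta\in(0,1]$, a point $\hat x\in\mathcal B$ is an *$(\varepsilon,\delta)$-solution* if
$$f(\hat x)\le f^*+\varepsilon LR,\qquad r(\hat x)\le\delta R .\tag{1}$$
The second condition concerns the worst agent, so it does not weaken as $N$ grows. Agents know $L$ and $R$, and we rescale so that $L=R=1$ throughout.

### B. The Momentum Method

Let $F$ be smooth and convex, and let $G(k)$ be an estimate of $\nabla F(y(k))$. With $x(0)=z(0)=0$ and $\theta_k=2/(k+1)$, the accelerated stochastic method of [13] is
$$\begin{aligned}y(k)&=(1-\theta_k)x(k-1)+\theta_kz(k-1),\\ z(k)&=P_{\mathcal B}[z(k-1)-\alpha kG(k)],\\ x(k)&=(1-\theta_k)x(k-1)+\theta_kz(k).\end{aligned}\tag{2}$$
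It satisfies $y(k+1)=x(k)+\frac{k-1}{k+2}\big(x(k)-x(k-1)\big)$. In contrast to [4], the momentum parameter tends to one, and the gradient is evaluated after the extrapolation.

After smoothing, (2) needs about $H$ iterations, each using about $H$ sampled gradients. Neither number grows polynomially with $N$. We will show that a network can share such a batch in $\mathcal O(UT)$ rounds, with messages whose length is governed by the sum of the dimension and the batch size.

## III. Distributed Momentum Algorithm

### A. Distributed Computation Framework

Agents start simultaneously, run the same program and have private random bits. In round $t$, each agent computes locally and then broadcasts one bit string. The string reaches its out-neighbours in a directed graph $\mathcal G(t)$, and the sender does not learn who they are. Local arithmetic is exact.

*Assumption 3.1:*

(i) The union of any $T$ consecutive graphs is strongly connected.

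(ii) Agents know $T$ and an integer $U\ge N$.

(iii) $\mathcal G(t)$ may depend on the problem data and on the whole history before round $t$, but not on the random bits drawn in round $t$ or later.

By *max-consensus* we mean that agents repeatedly broadcast the componentwise maximum of the integer vectors they have seen. By (i), the set of agents holding a given maximum grows every $T$ rounds until it contains everyone. Hence $UT$ rounds suffice.

### B. Proposed Algorithm

*Parameters.* We make no attempt to optimize constants. Set
$$\varepsilon_0=\frac\varepsilon2,\quad\delta_0=\frac\delta9,\quad\mu=\frac{\delta_0}{\ln U},\quad I=\Big\lceil\log_2\frac1{\varepsilon_0}\Big\rceil,\quad\ell=2+\lceil\log_2I\rceil,\quad p=\frac1{20\ell},$$
$$J=\Big\lceil2\log_2\frac{12}{p\varepsilon_0}\Big\rceil,\qquad K_0=\bigg\lceil\sqrt{\frac{12}p\Big(\frac1{\varepsilon_0^2}+\frac{1+\ln U}{\delta_0^2}\Big)}\bigg\rceil .$$
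For a chosen number of iterations $K\ge K_0$, the batch sizes are
$$b_1=\Big\lceil\frac{702J}{p^2\varepsilon_0^2K}\Big\rceil,\qquad b_2=\Big\lceil\frac{54}{p^2\delta_0^2K}\Big\rceil,\qquad b=b_1+b_2 .\tag{3}$$
Let $q$ be the smallest power of two with $q\ge440\ell Kb$, and let $Z=2/\mu+\ln(Uq)+1$.

*Smoothing.* Define
$$h_i(x)=\min_{u\in\mathcal B}\Big\{f_i(u)+\frac{\|u-x\|^2}{2\varepsilon_0}\Big\},\qquad h=\frac1N\sum_ih_i .$$
With $d_i=\operatorname{dist}(x,\mathcal X_i)$, let $\psi_i(x)=d_i^2/(2\delta_0)$ if $d_i\le\delta_0$, and $\psi_i(x)=d_i-\delta_0/2$ otherwise. Then $\nabla\psi_i(x)=(x-P_{\mathcal X_i}x)/\max\{d_i,\delta_0\}$. The constraints are combined in
$$\psi(x)=\mu\ln\Big(\frac1N\sum_ie^{\psi_i(x)/\mu}\Big).\tag{4}$$

*Samples.* A *constraint sample* of agent $i$ at $y\in\mathcal B$ is $\nabla\psi_i(y)$. An *objective sample* uses the local recursion
$$u_1=y,\qquad u_{t+1}=P_{\mathcal B}\Big[u_t-\frac{u_t-y+\varepsilon_0g_t}{t+1}\Big],\qquad w_t=\frac{y-u_t}{\varepsilon_0},\tag{5}$$
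where $g_t$ is the subgradient of $f_i$ returned at $u_t$. With probability $2^{-j}$, for $j=1,\dots,J$, the sample is $2^j(w_{2^j}-w_{2^{j-1}})$. With the remaining probability it is zero. The recursion is run only as far as needed.

Every coordinate of a sample is then rounded, randomly and without bias, to an adjacent multiple of $1/\sqrt n$. Samples can thus be transmitted as integer vectors.

---
**Algorithm 1** Run with index $j\in\{0,\dots,I\}$, at agent $i$.

Set $D=2^j\varepsilon_0$, $M=D/\delta_0$, $\alpha=3/(pDK^2)$ and $x(0)=z(0)=0$.

**For** $k=1,\dots,K$:

1. Compute $y(k)$ from (2) and project it on $\mathcal X_i$.
2. *Election.* There are $b_1$ objective slots, with score $a_i=0$, and $b_2$ constraint slots, with score $a_i=\psi_i(y(k))/\mu$. For each slot draw an independent standard Gumbel variable $\Gamma_i$. Clip $a_i+\Gamma_i$ to $[-Z,Z]$, multiply by $q$ and round down to obtain a key. Run max-consensus on the $b$ keys for $UT$ rounds. The agent wins the slots in which its key equals the maximum.
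3. *Packet.* If the agent has won any slots, it draws an independent sample of the appropriate type at $y(k)$ for each. Its payload consists of the sum of its objective samples and the sum of its constraint samples, written as a fixed-length vector over $\mathbb F_q$. Its header is the unit vector of $\mathbb F_q^b$ indexed by its first slot. It stores the packet (header, payload). All other agents start with an empty store.
4. *Coded broadcast.* For $3UT$ rounds, broadcast a uniformly random element of the $\mathbb F_q$-span of the stored packets, and store those received.
5. Recover the payloads by row reduction. Add them as real vectors to obtain the totals $S_1$ and $S_2$ of all objective and constraint samples.
6. Update (2) with $G(k)=S_1/b_1+MS_2/b_2$.

**Return** $x^j=x(K)$ and $s_j=\lfloor r(x^j)/\delta_0\rfloor$, the latter computed by max-consensus.

---

Algorithm 1 approximately minimizes $h+M\psi$. Without a constraint qualification no suitable weight $M$ is known in advance. Algorithm 2 searches for one, using only the constraint violations.

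---
**Algorithm 2** Distributed momentum algorithm.

1. Execute run $0$. If $s_0\le5$, return $x^0$.
2. Execute run $I$. By bisection on $\{0,\dots,I\}$, find $j$ with $s_j\ge6$ and $s_{j+1}\le5$.
3. Return $\hat x=\lambda x^j+(1-\lambda)x^{j+1}$, where $\lambda=3/(s_j-3)$.

---

At most $\ell$ runs are executed. If a step cannot be carried out, for instance because $s_I\ge6$, the agent returns the origin.

### C. Relation to Existing Results

The methods in Table I mix iterates through network weights, so their speed depends on the spectrum of those weights. Algorithm 2 uses the network only to select agents and to disseminate their samples.

Its ingredients come from earlier work.

- Accelerated mini-batch methods on Moreau envelopes appear in [14], and the multilevel estimator built on (5) is that of [15].
- The smoothing (4) is due to [16]. Sampling constraints with exponential weights is used in [17].
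- Extrema of random keys are used for network aggregation in [18], [19]. In particular, [19] estimates a scalar average in linear time on directed time-varying graphs, using about $\varepsilon^{-2}$ keys per message.
- Step 4 is random linear network coding [20]. Its analysis in Lemma 4.4 is Haeupler's projection argument [21]; see also [22].
- The lower bound adapts the chain constructions of [5], [23] and the random rotation argument of [24].

What is new is their combination and the resulting complexity bound for Problem 1. Simpler combinations lose a polynomial factor. Coding all $N$ gradients needs headers of length $N$. Forwarding a batch without coding multiplies either the rounds or the message length by $b$. Averaging the constraints, instead of using (4), dilutes a constraint held by a single agent.

Some departure from deterministic anonymous protocols is unavoidable, since these cannot compute averages in the broadcast model without out-degrees [25].

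## IV. Convergence Analysis

### A. Statement of Main Results

*Theorem 4.1:* Under Assumptions 2.1 and 3.1, let $\varepsilon,\delta\in(0,1]$ and $K\ge K_0$. Algorithm 2 uses at most $\ell(4K+1)UT$ rounds, messages of $\mathcal O((n+b)\ln(nK))$ bits, and at most $\ell(K+1)$ projections on $\mathcal X_i$ at each agent $i$.

With probability at least $9/10$, all agents return the same $(\varepsilon,\delta)$-solution, and the whole network evaluates $\widetilde{\mathcal O}(\varepsilon^{-2}+K)$ subgradients. In particular:

(i) For $K=K_0$, messages have $\widetilde{\mathcal O}(n+H)$ bits and the number of rounds is
$$\mathcal O\bigg(UT\,\ell^{3/2}\Big(\frac1\varepsilon+\frac{\sqrt{\ln U}}\delta\Big)\bigg).$$

(ii) For $K=K_0+\lceil\ell^2JH^2/n\rceil$, messages have $\mathcal O(n\ln(nK))$ bits and the number of rounds is $\widetilde{\mathcal O}\big(UT(H+H^2/n)\big)$.

The factor $\ell$ grows only like $\ln\ln(1/\varepsilon)$. An interior point turns (1) into a two-sided guarantee.

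*Corollary 4.1:* Suppose in addition that $\mathcal X$ contains a ball of radius $\rho$, and take $\delta=\rho\varepsilon/2$. Then $H\le3/(\rho\varepsilon)$, and with probability at least $9/10$ the output satisfies
$$\operatorname{dist}(\hat x,\mathcal X)\le\varepsilon,\qquad|f(\hat x)-f^*|\le\varepsilon .\tag{6}$$

For the lower bound, agents may have identifiers, shared randomness, unlimited messages and full knowledge of the network. They access their data through oracle calls. A call returns either a projection on $\mathcal X_i$, or the value and a subgradient of $f_i$ at a point of $\mathcal B$.

*Theorem 4.2:* Let $m\ge2$ be even, let $Q\ge1$, and let
$$n\ge m+1+512m^3\ln\big(20m(Q+1)\big).$$
Let $\mathcal G(t)$ be the undirected path on $1,\dots,N$ when $T$ divides $t$, and the empty graph otherwise. Consider a randomized algorithm that makes at most $Q$ oracle calls in total, and in which agent 1 outputs $\hat x\in\mathcal B$ after fewer than $mNT/12$ rounds.

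(i) If $\min\{\varepsilon,\delta\}\le1/(34m)$, there is an instance satisfying Assumption 2.1 on which (1) holds with probability at most $1/10$.

(ii) If $\rho\le1/4$, $\varepsilon\le1/8$ and $\rho\varepsilon\le1/(192m)$, there is such an instance, with $\mathcal X$ containing a ball of radius $\rho$, on which (6) holds with probability at most $1/10$.

*Remark:* Taking $m$ as large as allowed gives $\Omega(NTH)$ rounds in (i) and $\Omega(NT/(\rho\varepsilon))$ rounds in (ii). The network admits doubly stochastic weights, so it belongs to the class considered in [4]. Since $n$ depends only logarithmically on $Q$, no polynomial amount of extra local computation helps.

### B. Mathematical Preliminaries

*Lemma 4.1:* The functions $h$ and $\psi$ are convex. Their gradients are Lipschitz with constants $1/\varepsilon_0$ and $(1+\ln U)/\delta_0$, respectively. On $\mathcal B$,
$$f-\tfrac12\varepsilon_0\le h\le f,\qquad\max\{0,\ r-\tfrac32\delta_0\}\le\psi\le r .\tag{7}$$
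Moreover, $\nabla\psi=\sum_i\pi_i\nabla\psi_i$, where $\pi_i=e^{\psi_i/\mu}/\sum_le^{\psi_l/\mu}$.

*Proof:* The Moreau envelope with parameter $\nu$ of a closed proper convex function is convex, and its gradient $(x-\operatorname{prox}(x))/\nu$ is $1/\nu$-Lipschitz [26]. This applies to $h_i$ with $\nu=\varepsilon_0$. It also applies to $\psi_i$, which is the envelope of $\operatorname{dist}(\cdot,\mathcal X_i)$ with $\nu=\delta_0$.

The bounds on $h$ follow from the choice $u=x$ and from $f_i(u)\ge f_i(x)-\|u-x\|$. The bounds on $\psi$ follow from
$$\max\{0,d_i-\delta_0/2\}\le\psi_i\le d_i,\qquad\max_i\psi_i-\mu\ln N\le\psi\le\max_i\psi_i .$$

Differentiating (4) gives the gradient formula. The gradient is locally Lipschitz. Almost everywhere, its derivative is $\sum_i\pi_i\nabla^2\psi_i$ plus $1/\mu$ times the covariance of $\nabla\psi_i$ under $\pi$. Since $\|\nabla\psi_i\|\le1$, the eigenvalues of this matrix lie in $[0,1/\delta_0+1/\mu]$. ∎

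*Lemma 4.2:* After rounding, an objective sample of agent $i$ at $y\in\mathcal B$ has mean within $p\varepsilon_0/6$ of $\nabla h_i(y)$, second moment at most $26J$, and norm at most $5\cdot2^{J/2}+1$. It uses at most $J$ subgradients in expectation. A rounded constraint sample has mean $\nabla\psi_i(y)$, second moment at most $2$, and norm at most $2$.

*Proof:* Let $u^*$ minimize the 1-strongly convex function $\varepsilon_0f_i(u)+\|u-y\|^2/2$ over $\mathcal B$. Then $\nabla h_i(y)=(y-u^*)/\varepsilon_0$.

Induction in (5), using $y\in\mathcal B$, gives $\|u_t-y\|\le\varepsilon_0$. Hence the subgradient $c_t=u_t-y+\varepsilon_0g_t$ has norm at most $2\varepsilon_0$. Put $e_t=\|u_t-u^*\|^2$. Strong convexity gives $\langle c_t,u_t-u^*\rangle\ge e_t$. Therefore $e_1\le4\varepsilon_0^2$ and
$$e_{t+1}\le\Big(1-\frac2{t+1}\Big)e_t+\frac{4\varepsilon_0^2}{(t+1)^2}.$$
By induction $e_t\le4\varepsilon_0^2/t$, that is, $\|w_t-\nabla h_i(y)\|\le2/\sqrt t$.

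Since $w_1=0$, the mean of the sample telescopes to $w_{2^J}$. Its bias is thus at most $2\cdot2^{-J/2}\le p\varepsilon_0/6$. Also $\|w_{2^j}-w_{2^{j-1}}\|\le5\cdot2^{-j/2}$. So each level $j$ contributes at most $25$ to the second moment and at most $1$ to the expected cost.

Rounding preserves means, adds at most $1/4$ to second moments, and adds at most $1$ to norms. Together with $\|\nabla\psi_i\|\le1$, this proves all claims. ∎

*Lemma 4.3:* Fix scores $a_i\in[0,2/\mu]$, and let $W=\sum_ie^{a_i}$. Agent $i$ maximizes $a_i+\Gamma_i$ with probability $e^{a_i}/W$. With probability at least $1-3/q$, this maximizer is the only winner of the slot in Step 2.

*Proof:* The variables $e^{-a_i-\Gamma_i}$ are independent exponentials with rates $e^{a_i}$. This gives the first claim. It also shows that $Y=\max_i(a_i+\Gamma_i)$ has distribution function $\exp(-We^{-t})$.

Apply the first claim with $a_i$ replaced by $a_i-1/q$. Agent $i$ then leads by more than $1/q$ with probability at least $e^{-1/q}e^{a_i}/W$. Summing over $i$, the lead exceeds $1/q$ with probability at least $1-1/q$.

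Since $1\le W\le Ue^{2/\mu}$, each of the events $Y>Z$ and $Y<1-Z$ has probability at most $1/q$. Outside these three exceptional events, the maximizer still leads by at least $1/q$ after clipping, so its key is strictly largest. ∎

*Lemma 4.4:* Suppose that every slot has exactly one winner. Conditionally on the history before Step 4, all agents recover all payloads with probability at least $1-8/q$.

*Proof:* Let $\mathcal S$ be the set of first slots of the winners, so that $1\le|\mathcal S|\le N$. All packets are linear combinations of the original ones, and all headers are supported on $\mathcal S$.

For a non-zero $c\in\mathbb F_q^{\mathcal S}$, say that an agent *knows* $c$ if it stores a header $\omega$ with $c^\top\omega\ne0$. If an agent knows every such $c$, its headers span $\mathbb F_q^{\mathcal S}$. Row reduction then returns exactly the original packets.

Fix $c$, which at least one winner knows initially. Split Step 4 into $3U$ windows of $T$ rounds. Call a window *bad* if, at its start, some agent does not know $c$, and no new agent learns $c$ during it.

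If some agent does not know $c$ at the start of a window, Assumption 3.1(i) provides a first round of the window with an edge leaving the set of agents that knew $c$ at its start. By Assumption 3.1(iii), such an edge can be chosen independently of the sender's new random combination. The product of $c$ with the transmitted header is therefore uniform on $\mathbb F_q$. Hence, conditionally on the past, a window is bad with probability at most $1/q$.

If some agent does not know $c$ at the end, at least $3U-N\ge2U$ windows were bad. This has probability at most $2^{3U}q^{-2U}$. A union bound over at most $q^U$ vectors $c$ gives $(8/q)^U\le8/q$. ∎

The next estimate is standard [13]. We include a proof because our samples are biased.

*Lemma 4.5:* Let $F$ be convex with $\Lambda$-Lipschitz gradient, and let $0<\alpha\le1/(4\Lambda)$. Suppose that, conditionally on the past, $\xi_k=G(k)-\nabla F(y(k))$ satisfies $\|\mathbb E\xi_k\|\le\zeta$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$. Then (2) gives
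$$\mathbb EF(x(K))-\min_{\mathcal B}F\le\frac1{\alpha K^2}+\alpha K\sigma^2+2\zeta .\tag{8}$$

*Proof:* See the Appendix. ∎

Define the *ideal execution* as the one in which each slot goes to the exact maximizer of $a_i+\Gamma_i$, and all payloads are delivered. It uses the same Gumbel variables and sampling randomness as the actual execution. It does not depend on the graphs.

*Lemma 4.6:* In the ideal execution, conditionally on the earlier runs, run $j$ satisfies
$$f(x^j)-f^*\le2^j\varepsilon_0\min\{3/2,\ 3-s_j\}\tag{9}$$
with probability at least $1-p$.

*Proof:* Let $F=h+M\psi$, and recall that $D=M\delta_0\ge\varepsilon_0$. By Lemma 4.1 and the definition of $K_0$, the gradient of $F$ has Lipschitz constant
$$\Lambda\le D\Big(\frac1{\varepsilon_0^2}+\frac{1+\ln U}{\delta_0^2}\Big)\le\frac{pDK^2}{12}=\frac1{4\alpha}.$$

By Lemma 4.3, objective slots select agents uniformly, and constraint slots select agent $i$ with probability $\pi_i$. Different slots give independent samples. Lemma 4.2 and (3) therefore allow $\zeta=pD/6$, and give
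$$\mathbb E\|\xi_k\|^2\le\frac{p^2\varepsilon_0^2}{36}+\frac{26J}{b_1}+\frac{2M^2}{b_2}\le\frac{p^2D^2K}9 .$$
Each term on the right of (8) is then at most $pD/3$. By Markov's inequality, $F(x^j)\le\min_{\mathcal B}F+D$ with probability at least $1-p$.

By (7), $\psi$ vanishes on $\mathcal X$, so $\min_{\mathcal B}F\le f^*$. Using (7) again,
$$f(x^j)-f^*\le D+\tfrac12\varepsilon_0-M\psi(x^j)\le\tfrac32D-D\max\{0,\ s_j-\tfrac32\},$$
which is (9). ∎

### C. Proof of Main Results

*1) Proof of Theorem 4.1:* Until an election or a broadcast fails, all agents follow the ideal execution. By Lemmas 4.3 and 4.4, a failure ever occurs with probability at most $\ell K(3b+8)/q\le1/40$.

In the ideal execution, (9) fails in some run with probability at most $\ell p=1/20$. By Lemma 4.2 and Markov's inequality, the number of subgradient calls exceeds $40\ell Kb_1J=\widetilde{\mathcal O}(\varepsilon^{-2}+K)$ with probability at most $1/40$. We exclude these three events, whose total probability is at most $1/10$.

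If $s_0\le5$, then $r(x^0)<6\delta_0\le\delta$ and $f(x^0)-f^*\le3\varepsilon_0/2\le\varepsilon$, as required.

Suppose now that $s_0\ge6$. We have $f-f^*\ge-2$ on $\mathcal B$ and $2^I\varepsilon_0\ge1$, so (9) forces $s_I\le5$. Bisection keeps a lower index with $s\ge6$ and an upper index with $s\le5$. It reaches adjacent indices after at most $\lceil\log_2I\rceil$ further runs. No monotonicity of $s_j$ is needed.

Since $s_j\ge6$, we have $\lambda\in(0,1]$. Convexity of $f$ and (9) give
$$f(\hat x)-f^*\le\lambda2^j\varepsilon_0(3-s_j)+\tfrac32\,2^{j+1}\varepsilon_0=0 .$$
Convexity of $r$ gives
$$r(\hat x)\le\big(\lambda(s_j+1)+6(1-\lambda)\big)\delta_0=(9-2\lambda)\delta_0\le\delta .$$

It remains to count resources. Each run takes $4UT$ rounds per iteration and $UT$ rounds at the end, and uses $K+1$ projections on each $\mathcal X_i$.

Keys have $\mathcal O(\ln(qZ))$ bits and headers have $b\log_2q$ bits. By Lemma 4.2, a payload consists of $2n$ integers of magnitude at most $b\sqrt n(5\cdot2^{J/2}+1)$. The quantities $b$, $q$, $Z$ and $2^J$ are bounded by fixed polynomials in $K$, which gives the stated message length.

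Finally, (3) gives $b=\widetilde{\mathcal O}(H)$ in case (i) and $b=\mathcal O(n)$ in case (ii). ∎

*2) Proof of Corollary 4.1:* We use the interior point argument of [1]. Let $\bar x$ be the centre of the ball, and suppose that $r=r(\hat x)>0$. For each $i$,
$$\frac{\rho\hat x+r\bar x}{\rho+r}=\frac\rho{\rho+r}P_{\mathcal X_i}\hat x+\frac r{\rho+r}\Big(\bar x+\frac\rho r(\hat x-P_{\mathcal X_i}\hat x)\Big)\in\mathcal X_i .$$
This point of $\mathcal X$ lies within $2r/\rho\le\varepsilon$ of $\hat x$. Lipschitz continuity then gives $f(\hat x)\ge f^*-\varepsilon$. If $r=0$, both conclusions are immediate. ∎

*3) Proof of Theorem 4.2:* Write points as $(x,s)\in\mathbb R^{n-1}\times\mathbb R$, and the output as $(\hat x,\hat s)$. Let $v_1,\dots,v_m\in\mathbb R^{n-1}$ be uniformly random orthonormal vectors. Put
$$c=\frac1{2\sqrt m},\quad\gamma=\frac c{4m},\quad z_0=c,\quad z_j=\langle v_j,x\rangle,\quad t_j=\max\{|z_j-z_{j-1}|-\gamma,\ 0\},$$
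$$\Phi_1(x)=\Big(\sum_{j\text{ odd}}t_j^2\Big)^{1/2},\qquad\Phi_2(x)=\Big(\sum_{j\text{ even}}t_j^2\Big)^{1/2},$$
where $1\le j\le m$. Both functions are convex and $\sqrt2$-Lipschitz. They vanish at $x^\circ=c\sum_jv_j$, which has norm $1/2$. As subgradient of $\Phi_g$ we take the gradient where $\Phi_g>0$, and zero elsewhere.

Telescoping gives $z_j\ge3c/4-\sqrt m(\Phi_1+\Phi_2)$. Hence
$$\Phi_1(x)+\Phi_2(x)\le\frac1{8m}\quad\Longrightarrow\quad\langle v_j,x\rangle\ge\frac c2\ \text{ for all }j.\tag{10}$$

*Instances.* Group 1 consists of the first $\lceil N/3\rceil$ agents of the path, and group 2 of the last $\lceil N/3\rceil$. Their distance is $d\ge N/6$. We use two families of instances.

- (a) In group $g$, $f_i=\Phi_g/\sqrt2$. All other objectives vanish, and every $\mathcal X_i=\mathcal B$.
- (b) Every $f_i=s$. In group $g$, $\mathcal X_i=\{(x,s)\in\mathcal B:\Phi_g(x)\le\kappa s\}$, for a parameter $\kappa\ge0$. All other sets equal $\mathcal B$.

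We claim that in either family, with probability at least $9/10$,
$$|\langle v_j,\hat x\rangle|\le\gamma/2\quad\text{for all }j>m/2 .\tag{11}$$

*A simulated execution.* Divide rounds $1,2,\dots$ into phases of $dT$ rounds. A phase contains $d$ active rounds, the last of which ends it. An oracle answer obtained by one group therefore cannot influence the other group's calls in the same phase. The algorithm ends within $m/2$ phases.

In the simulation, calls in phase $l$ are answered after deleting all terms $t_j$ with $j>l$. We keep the same limits on calls and rounds. Let $l_g\in\{l-1,l\}$ have the parity of $g$, and let $V=\operatorname{span}\{v_1,\dots,v_{l_g}\}$.

By induction, the queries and answers of group $g$ in phase $l$ depend only on the random bits and on $v_1,\dots,v_{l_g}$. Similarly, the output depends only on the random bits and on $v_1,\dots,v_{m/2}$. The oracles of the remaining agents do not involve the $v_j$.

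For such a query, let $y$ be the component of its $x$-part orthogonal to $V$. Given the random bits and $v_1,\dots,v_{l_g}$, each later $v_j$ is uniform on the unit sphere of $V^\perp$. The spherical cap bound [27] gives
$$\mathbb P\big(|\langle v_j,y\rangle|>\gamma\|y\|/2\big)\le2e^{-(n-1-m)\gamma^2/8}.$$
The same bound holds for the output. Since $\gamma^2=1/(64m^3)$, a union bound over at most $m(Q+1)$ events shows that none of them occurs, with probability at least $9/10$.

*The simulation agrees with the true execution on this event.* Every deleted term of group $g$ involves only vectors $v_j$ with $j>l_g$. At a subgradient query we have $\|y\|\le1$. So the deleted terms vanish, and the value and subgradient are the true ones.

At a projection query, the truncated set is invariant under all orthogonal maps that fix $V$ and the $s$-axis pointwise. By uniqueness of the projection, its component in $V^\perp$ is a multiple of $y$. That component has norm at most one, so the deleted terms vanish at the projected point. This point therefore lies in the true set. The true set is contained in the truncated one, so the point is also the true projection. This proves (11).

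*Conclusion.* By (10) and (11), $\Phi_1(\hat x)+\Phi_2(\hat x)>1/(8m)$.

In family (a), $f^*=0$ and $f\ge(\Phi_1+\Phi_2)/(3\sqrt2)$, so the objective error exceeds $1/(34m)$. In family (b) with $\kappa=0$, we have $r\ge(\Phi_1+\Phi_2)/(2\sqrt2)$, which also exceeds $1/(34m)$. These two cases give (i).

For (ii), take family (b) with $\kappa=6\rho$, so that $f^*=0$. The ball of radius $\rho$ about $(x^\circ,1/2)$ lies in $\mathcal B$. It is feasible because $\sqrt2\rho\le6\rho(1/2-\rho)$.

If (6) held, there would be a feasible $(x',s')$ within $\varepsilon$ of the output, with $s'\le2\varepsilon$. Then $\Phi_1(x')+\Phi_2(x')\le24\rho\varepsilon\le1/(8m)$. Now (10) and (11) give
$$\|x'-\hat x\|\ge\sqrt{m/2}\cdot\frac{3c}8>\frac18\ge\varepsilon,$$
a contradiction.

In each case the success probability, averaged over $v_1,\dots,v_m$, is at most $1/10$. Some fixed choice of these vectors therefore has the same property. ∎

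## V. Case Studies

The two studies below are analytical. No numerical experiments are reported.

### A. A Directed Network on Which Averaging Is Exponentially Slow

Let $N\ge3$, $n=1$ and $f_i=0$. Let $\mathcal X_N=[1/2,1]$, and let all other sets be $[-1,1]$. Each agent $i<N$ hears agent $i+1$, and every agent hears agent 1.

Consider projected consensus [1], with equal weights on an agent and its in-neighbours. Start from $x_N=1/2$ and $x_i=0$ for $i<N$. The update map is monotone, so the iterates are non-decreasing and at most $1/2$.

For $1<i<N$, the inequality $x_i\le(x_1+x_i+x_{i+1})/3$ gives $x_i-x_1\le(x_{i+1}-x_1)/2$. Hence $x_1$ increases by at most $2^{-N}$ per round, and needs at least $2^{N-2}$ rounds to come within $1/4$ of $\mathcal X$.

With $U=N$, $\varepsilon=1$ and $\delta=1/4$, Theorem 4.1(i) gives $\mathcal O(N\sqrt{\ln N})$ rounds.

### B. Rapidly Mixing Networks

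Theorem 4.1 is a worst-case statement, and good weights can improve it. Suppose that agents have doubly stochastic weights, as in [4]. Suppose also that they know a number $\tau$ such that every product of $\tau$ consecutive weight matrices has all entries at least $1/(2N)$. Max-consensus then takes $\tau$ rounds. Moreover, $\tau$ rounds of averaging halve the largest deviation from the mean.

Replace Steps 4 and 5 by real-valued averaging of the integer payloads and of the number of slots won. Agents that won nothing start from zero. Let $C$ bound the magnitudes of all these integers and of their totals.

After $\mathcal O(\tau\ln(UC))$ rounds, all averaging errors are at most $\eta=1/(8U(1+C))$. The slot counts sum to $b$. Hence $b$ times the ratio of an averaged payload entry to the averaged count is within $2U\eta(1+C)\le1/4$ of the corresponding total. Rounding recovers that total exactly at every agent.

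The proof of Theorem 4.1 is otherwise unchanged. With $K=K_0$, it gives an $(\varepsilon,\delta)$-solution with probability at least $9/10$ in $\widetilde{\mathcal O}(\tau H)$ rounds. Each message contains either $b$ keys or $2n+1$ real numbers.

## VI. Conclusion

We determined, up to logarithmic factors, the worst-case number of rounds for high-dimensional non-smooth convex optimization with different constraint sets, when agents know $T$ and a constant-factor bound on $N$. It is $NT(1/\varepsilon+1/\delta)$. A randomized momentum method attains it over directed time-varying networks, with vector-sized messages and without weights or a constraint qualification.

Two questions remain open. When $n$ is much smaller than $H$, our bound for vector-sized messages is still nearly linear in $U$, but we do not know whether the term $H^2/n$ is necessary. In addition, each agent stores a basis of up to $\min\{b,N\}$ packets, and it is unclear whether a constant number would suffice.

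## Appendix

*Proof of Lemma 4.5:* Let $u$ minimize $F$ over $\mathcal B$. Put $a_k=\alpha k$, $A_k=\alpha k(k+1)/2$ and $\Delta_k=z(k)-z(k-1)$. Then
$$\theta_k=a_k/A_k,\qquad x(k)-y(k)=\theta_k\Delta_k,\qquad\Lambda A_k\theta_k^2\le2\alpha\Lambda\le\tfrac12 .$$

Write $E_k=A_k\big(F(x(k))-F(u)\big)$. Smoothness at $y(k)$, followed by convexity at $x(k-1)$ and at $u$, gives
$$E_k\le E_{k-1}+a_k\langle\nabla F(y(k)),z(k)-u\rangle+\tfrac14\|\Delta_k\|^2 .$$
The projection in (2) gives
$$a_k\langle G(k),z(k)-u\rangle\le\tfrac12\|z(k-1)-u\|^2-\tfrac12\|z(k)-u\|^2-\tfrac12\|\Delta_k\|^2 .$$
Moreover,
$$-a_k\langle\xi_k,z(k)-u\rangle\le a_k^2\|\xi_k\|^2+\tfrac14\|\Delta_k\|^2-a_k\langle\xi_k,z(k-1)-u\rangle .$$

Add the three inequalities, take expectations and sum over $k$. The point $z(k-1)$ is determined by the past, $\|z(k-1)-u\|\le2$, and $\|z(0)-u\|\le1$. Hence
$$\mathbb EE_K\le\tfrac12+\sigma^2\alpha^2\sum_{k=1}^Kk^2+2\zeta A_K .$$
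Dividing by $A_K$ and using $(2K+1)/3\le K$ yields (8). ∎
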